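# A short analysis of conjugate gradients with indefinite preconditioning, and a corrected residual bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the analysis by Rozložník and Simoncini of conjugate gradients with the null-space projection preconditioner (PCG). We assume a symmetric positive definite leading block, constraints of full rank, a starting vector that satisfies the constraints, and exact arithmetic. Short, self-contained proofs are given of the equivalence with simplified BiCG and of the optimality and Chebyshev rate of the error in the energy seminorm. Their further claim, that the residual obeys a Chebyshev bound whenever the spectral interval $[\alpha,\beta]$ of the projected block contains 1, is shown to be false. We replace it by a bound with rate $\max\{|1-1/\alpha|,|1-1/\beta|\}$, which is sharp in the worst case and needs no diagonalizability assumption. The claimed bound does hold, wherever the interval lies, after a known correction and averaging of the iterates.

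## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite and let $B\in\mathbb R^{n\times m}$ have rank $m<n$. Our subject is the saddle point system $Mt=b$ with the preconditioner $P$, where

$$
M=\begin{bmatrix}A&B\\B^T&0\end{bmatrix},\qquad
P=\begin{bmatrix}I&B\\B^T&0\end{bmatrix},\qquad
t=\begin{bmatrix}x\\y\end{bmatrix},\qquad
b=\begin{bmatrix}f\\g\end{bmatrix}. \tag{1.1}
$$

Both matrices are nonsingular and indefinite. The preconditioned conjugate gradient (PCG) recurrence can still be run, and it produces iterates $t_k=[x_k;y_k]$, errors $e_k=t-t_k$ and residuals $r_k=b-Mt_k$. Throughout the paper the arithmetic is exact and $B^Tx_0=g$, so that $r_0=[s_0;0]$.

Let $Q$ be the orthogonal projector onto $\mathcal N=\ker B^T$, and let $H$ be the restriction of $QA$ to $\mathcal N$. This operator is symmetric positive definite, and its eigenvalues are the nonzero eigenvalues of $QAQ$. Denote the smallest by $\alpha$ and the largest by $\beta$, and put

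$$
\kappa=\frac\beta\alpha,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\rho=\max\Big\{\Big|1-\frac1\alpha\Big|,\Big|1-\frac1\beta\Big|\Big\}.
$$

The main result of Rozložník and Simoncini [9] consists of three assertions.

- **(A)** PCG is equivalent to BiCG with a suitable auxiliary vector [9, section 7].
- **(B)** PCG minimizes the $M$-seminorm of the error, and $\|e_k\|_M\le2q^k\|e_0\|_M$ [9, Proposition 8.1 and (8.2)].
- **(C)** The residual depends on the value of the PCG polynomial at 1 [9, (8.3)], and if $1\in[\alpha,\beta]$, then
$$\|r_k\|\le2\gamma q^k\|r_0\|. \tag{1.2}$$
Here $\gamma$ is a constant close to one that bounds the condition number of an eigenvector matrix [9, (8.4)].

We prove (A), (B) and the first half of (C) in full. **Inequality (1.2) cannot be proved, because it is false.** It fails for a system of order four, and it is not rescued by letting $\gamma$ depend on $\alpha$ and $\beta$. In its place we prove a bound with the worst-case optimal rate $\rho$. We also obtain (1.2), with $\gamma=1$, for corrected and averaged iterates. These comments concern the report [9]. We have not compared it with its journal version, and we do not treat its results on GMRES or on rounding errors.

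Several ingredients are known. Assertion (A) is an instance of the simplified Lanczos process [6, 2]. The reduction of PCG to conjugate gradients on $\mathcal N$ goes back to Lukšan and Vlček [7] and to Gould, Hribar and Nocedal [3], and it was extended to other Krylov methods in [4, 1]. It is the shortest route to (B) that we know. We use it in a compact form that needs no basis of $\mathcal N$ and keeps track of the whole residual.

The step that is, to our knowledge, new concerns the residual. We take the divided difference introduced in [9, Lemma 2.2] and evaluate it at the Ritz values, where it is an explicit product. This replaces the construction and estimation of a nonorthogonal eigenvector basis in [9, Proposition 6.2]. Apart from elementary linear algebra, we use only the classical bound

$$
\min_{\phi\in\mathbb P_k^1}\ \max_{\lambda\in[\alpha,\beta]}|\phi(\lambda)|\le2q^k, \tag{1.3}
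$$

given by the Chebyshev polynomial of $[\alpha,\beta]$ normalized at zero.

Section 2 collects three identities for the preconditioner, and section 3 treats BiCG. The convergence theorem is proved in section 4. Section 5 contains the counterexamples and their consequences for scaling, section 6 deals with the modified iterates, and section 7 concludes.

We write $(u,v)=u^Tv$, and $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces. Further, $\|v\|_X^2=(v,Xv)$ whenever this number is nonnegative. The first block of $e_k$ is $e_k^{(1)}=x-x_k$. The set $\mathbb P_k^1$ consists of the real polynomials of degree at most $k$ with value 1 at zero. We adopt the convention $0^0=1$.

## 2. The indefinite preconditioner

Let $B^+=(B^TB)^{-1}B^T$, so that $BB^+=I-Q$. Define

$$
G=I+(A-I)Q,\qquad Lw=[Qw;\,B^+w]\quad(w\in\mathbb R^n).
$$

Since $B^TQ=0$, direct multiplication gives

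$$
PLw=[w;0],\qquad MLw=[Gw;0],\qquad QG=HQ. \tag{2.1}
$$

Consequently $P^{-1}ML=LG$, and $Q\phi(G)=\phi(H)Q$ for every polynomial $\phi$. The two indefinite forms used by PCG become

$$
\big([w;0],P^{-1}[w;0]\big)=\|Qw\|^2,\qquad (Lw,MLw)=(Qw,HQw)=\|Qw\|_A^2. \tag{2.2}
$$

## 3. Short-term recurrences

PCG starts from $p_0=P^{-1}r_0$ and computes

$$
\begin{aligned}
a_k&=\frac{(r_k,P^{-1}r_k)}{(p_k,Mp_k)},& t_{k+1}&=t_k+a_kp_k,\qquad r_{k+1}=r_k-a_kMp_k,\\
c_k&=\frac{(r_{k+1},P^{-1}r_{k+1})}{(r_k,P^{-1}r_k)},& p_{k+1}&=P^{-1}r_{k+1}+c_kp_k.
\end{aligned}\tag{3.1}
$$

BiCG for a matrix $C$, with initial residual $v_0$ and auxiliary vector $\tilde v_0$, starts from $w_0=v_0$ and $\tilde w_0=\tilde v_0$. It adds $a_kw_k$ to its iterate, where

$$
\begin{aligned}
a_k&=\frac{(\tilde v_k,v_k)}{(\tilde w_k,Cw_k)},& v_{k+1}&=v_k-a_kCw_k,&\tilde v_{k+1}&=\tilde v_k-a_kC^T\tilde w_k,\\
c_k&=\frac{(\tilde v_{k+1},v_{k+1})}{(\tilde v_k,v_k)},& w_{k+1}&=v_{k+1}+c_kw_k,&\tilde w_{k+1}&=\tilde v_{k+1}+c_k\tilde w_k.
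\end{aligned}\tag{3.2}
$$

**PROPOSITION 3.1.** *Right preconditioned BiCG with auxiliary vector $P^{-1}r_0$, left preconditioned BiCG with auxiliary vector $r_0$, and PCG generate the same coefficients and the same iterates $t_k$.*

*Proof.* For $C=MP^{-1}$ we have $C^T=P^{-1}M$, and the substitution

$$(v_k,w_k,\tilde v_k,\tilde w_k)=(r_k,\,Pp_k,\,P^{-1}r_k,\,p_k)$$

turns (3.2) into (3.1). In the original variables the update is $a_kP^{-1}w_k=a_kp_k$. For $C=P^{-1}M$, exchange the vectors with and without tildes. The update is then $a_kw_k=a_kp_k$. □

## 4. Convergence of preconditioned CG

By (2.1) and induction, $r_k=[s_k;0]$ and $p_k=Lu_k$ as long as (3.1) is defined, where

$$
u_0=s_0,\qquad s_{k+1}=s_k-a_kGu_k,\qquad u_{k+1}=s_{k+1}+c_ku_k. \tag{4.1}
$$

Hence $s_k=\phi_k(G)s_0$, where $\phi_k\in\mathbb P_k^1$ is the polynomial generated by this recurrence. Put $z_k=Qs_k=\phi_k(H)z_0$ and $d_k=Qu_k$. Applying $Q$ to (4.1) and using (2.2), we find

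$$
z_{k+1}=z_k-a_kHd_k,\quad d_{k+1}=z_{k+1}+c_kd_k,\quad
a_k=\frac{\|z_k\|^2}{(d_k,Hd_k)},\quad c_k=\frac{\|z_{k+1}\|^2}{\|z_k\|^2}. \tag{4.2}
$$

This is ordinary CG for $H$. The next lemma is therefore due to Hestenes and Stiefel [5], and we include its proof for completeness. Let $K_k=\operatorname{span}\{z_0,\dots,H^{k-1}z_0\}$ and $K_0=\{0\}$.

**LEMMA 4.1.** *PCG runs without breakdown up to the first index $\nu$ with $z_\nu=0$, and $\nu\le n-m$. For $k\le\nu$, the space $K_k$ has dimension $k$ and is orthogonal to $z_k$ and $Hd_k$.*

*Proof.* The last assertion is trivial for $k=0$. Suppose that it holds for $k$ and that $z_k\ne0$. By (4.2), $d_k\in K_{k+1}$ and $d_k-z_k\in K_k$, so $(z_k,d_k)=\|z_k\|^2>0$. Thus $K_{k+1}=K_k\oplus\operatorname{span}\{d_k\}$, the next step is defined, and $a_k>0$.

The vector $z_{k+1}$ is orthogonal to $K_k$ by hypothesis, and to $d_k$ by the choice of $a_k$. For $v\in K_k$ it follows that $(Hd_{k+1},v)=(z_{k+1},Hv)+c_k(Hd_k,v)=0$. Finally,

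$$a_k(Hd_{k+1},d_k)=(z_{k+1},z_k-z_{k+1})+c_k\|z_k\|^2=0.$$

This completes the induction. Since $K_k\subseteq\mathcal N$, we have $\nu\le n-m$. □

Define the polynomial $\psi_k$, of degree less than $k$, by

$$\phi_k(\lambda)=\phi_k(1)+(\lambda-1)\psi_k(\lambda). \tag{4.3}$$

**THEOREM 4.2.** *Let $A$ be symmetric positive definite, let $B$ have rank $m<n$, and let $r_0=[s_0;0]$. Then $x_\nu=x$, and the following statements hold.*

*(i) For $0\le k\le\nu$ we have $e_k=\phi_k(P^{-1}M)e_0$ and*

$$
\begin{aligned}
\|e_k\|_M&=\min_{\phi\in\mathbb P_k^1}\|\phi(P^{-1}M)e_0\|_M
=\min_{\phi\in\mathbb P_k^1}\|\phi(H)e_0^{(1)}\|_A\\
&\le\|e_0^{(1)}\|_A\min_{\phi\in\mathbb P_k^1}\max_{[\alpha,\beta]}|\phi|\ \le\ 2q^k\|e_0\|_M.
\end{aligned}\tag{4.4}
$$

*(ii) For $1\le k\le\nu$, and with $\eta=\|(A-I)Q\|/\alpha$,*

$$s_k=\phi_k(1)s_0+(A-I)\psi_k(H)z_0, \tag{4.5}$$

$$\|r_k\|\le(\rho+\eta)\,\rho^{k-1}\|r_0\|. \tag{4.6}$$

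*Proof.* (i) Since $x-x_0\in\mathcal N$, we have $e_0=Lw$ with $w=(x-x_0)+B(y-y_0)$. By section 2, every polynomial $\phi$ satisfies

$$\phi(P^{-1}M)e_0=L\phi(G)w,\qquad \|\phi(P^{-1}M)e_0\|_M=\|\phi(H)e_0^{(1)}\|_A .$$

Also $s_0=Gw$, so $r_k=ML\phi_k(G)w$ and $e_k=L\phi_k(G)w$. It follows that $e_k^{(1)}=\phi_k(H)e_0^{(1)}$ and $He_k^{(1)}=z_k$. In particular $x_\nu=x$.

For $\phi\in\mathbb P_k^1$, the difference $\phi-\phi_k$ vanishes at zero. Hence $\phi(H)e_0^{(1)}-e_k^{(1)}$ lies in $K_k$, which is $A$-orthogonal to $e_k^{(1)}$ by Lemma 4.1. Pythagoras' theorem gives the equalities in (4.4). The inequalities follow from the symmetry of $H$ and from (1.3).

(ii) Substitute $G$ in (4.3) and apply the result to $s_0$. Since $G-I=(A-I)Q$ and $Q\psi_k(G)=\psi_k(H)Q$, this gives (4.5).

Let $T:K_k\to K_k$ be $H$ followed by orthogonal projection onto $K_k$. It is symmetric, and its eigenvalues $\theta_1,\dots,\theta_k$, the Ritz values, lie in $[\alpha,\beta]$. By its definition, $T^jz_0=H^jz_0$ for $j<k$, and $T^kz_0$ is the projection of $H^kz_0$ (a standard observation; see, e.g., [10]). Since $z_k\perp K_k$, we obtain

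$$\psi_k(H)z_0=\psi_k(T)z_0,\qquad \phi_k(T)z_0=0.$$

The vectors $z_0,\dots,T^{k-1}z_0$ are independent, so $\phi_k$ is a scalar multiple of the characteristic polynomial of $T$. Therefore

$$
\phi_k(\lambda)=\prod_{i=1}^k\Big(1-\frac\lambda{\theta_i}\Big),\qquad
\psi_k(\theta_j)=-\frac1{\theta_j}\prod_{i\ne j}\Big(1-\frac1{\theta_i}\Big). \tag{4.7}
$$

The second formula is (4.3) at $\lambda=\theta_j$ when $\theta_j\ne1$, and it is $\psi_k(1)=\phi_k'(1)$ when $\theta_j=1$. Every factor $1-1/\theta_i$ has modulus at most $\rho$. Thus $|\phi_k(1)|\le\rho^k$ and $\|\psi_k(T)\|\le\rho^{k-1}/\alpha$. Inserting these bounds and $\|z_0\|\le\|s_0\|$ in (4.5) proves (4.6). □

Part (i) is assertion (B), because $\phi(H)$ and $\phi(QAQ)$ agree on $\mathcal N$.

The first half of (C) is immediate as well. The matrix $G$ is the identity on $\ker Q$ and satisfies $QG=HQ$, so its eigenvalues lie in $[\alpha,\beta]\cup\{1\}$. If $G=Z\Lambda Z^{-1}$ with $\Lambda$ diagonal, as supposed in [9, (8.3)], then $s_k=\phi_k(G)s_0$ yields that estimate:

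$$
\|r_k\|\le\|Z\|\,\|Z^{-1}\|\,\max\Big\{\max_{[\alpha,\beta]}|\phi_k|,\ |\phi_k(1)|\Big\}\,\|r_0\|. \tag{4.8}
$$

Such a factorization need not exist. For $A=\left[\begin{smallmatrix}1&\delta\\\delta&1\end{smallmatrix}\right]$ with $0<\delta<1$ and $B=[0;1]$, one finds $G=\left[\begin{smallmatrix}1&0\\\delta&1\end{smallmatrix}\right]$. Theorem 4.2 covers this case too.

## 5. The unit eigenvalue and scaling

In [9], inequality (1.2) is deduced from (4.8) and (1.3), with $\gamma$ a bound for $\|Z\|\|Z^{-1}\|$. This requires $\phi_k$ itself to be small on all of $[\alpha,\beta]$. However, $\phi_k$ minimizes only a weighted sum over the eigenvalues of $H$, and it can be large between them.

**EXAMPLE 5.1.** Let $0<\delta<1$, $g=0$, $t_0=0$ and

$$
A=\begin{bmatrix}1&\delta&0\\\delta&1&0\\0&0&1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad f=\begin{bmatrix}1\\0\\1\end{bmatrix}.
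$$

Here 1 is the midpoint of $[\alpha,\beta]=[1-\delta,1+\delta]$. The matrix $G=A$ is symmetric, so $Z$ can be taken orthogonal. Both scalings recommended in [9, section 9] are already in force: $A$ has unit diagonal, and $v^TAv=1$ for the unit vector $v=[1;0;0]\in\mathcal N$. The recurrences (4.1) and (4.2) give

$$a_0=1,\qquad s_1=[0;-\delta;0],\qquad c_0=\delta^2,\qquad u_1=[\delta^2;-\delta;\delta^2],$$

$$Gu_1=[0;\delta^3-\delta;\delta^2],\qquad a_1=\frac1{1-\delta^2},\qquad s_2=\Big[0;0;-\frac{\delta^2}{1-\delta^2}\Big].$$

The method breaks down at this point, with

$$\frac{\|r_2\|}{\|r_0\|}=\frac{\delta^2}{\sqrt2\,(1-\delta^2)}.$$

This ratio tends to infinity as $\delta\to1$, whereas (1.2) would bound it by $2\gamma$. For $\delta=0.9$ it already exceeds 3, while $2q^2<0.8$.

The failure concerns the rate as well as the constant.

**PROPOSITION 5.2.** *Fix $0<\alpha<\beta$ and $k\ge1$. Among the problems with $n=k+3$, $m=1$, symmetric $G$, and extreme eigenvalues of $H$ equal to $\alpha$ and $\beta$, the supremum of $\|r_k\|/\|r_0\|$ is at least $\rho^k$. Moreover,*

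$$\rho\ge\frac{\kappa-1}{\kappa+1}>q. \tag{5.1}$$

*Hence no constant $\gamma=\gamma(\alpha,\beta)$ makes (1.2) valid for all dimensions and all steps, even when $G$ is symmetric.*

*Proof.* Choose distinct $\theta_1,\dots,\theta_k\in(\alpha,\beta)$ and $\varepsilon>0$. Take $g=0$, $t_0=0$ and

$$
A=\operatorname{diag}(\alpha,\beta,\theta_1,\dots,\theta_k,1),\quad
B=[0;\dots;0;1],\quad f=[0;0;\varepsilon;\dots;\varepsilon;1].
$$

Then $G=A$, and $z_0$ generates a Krylov space of dimension exactly $k$. Hence $\nu=k$, and $z_k=0$ forces $\phi_k(\theta_j)=0$ for all $j$. Only the last entry of $s_k=\phi_k(A)f$ remains, so

$$\frac{\|r_k\|}{\|r_0\|}=\frac1{\sqrt{1+k\varepsilon^2}}\prod_{j=1}^k\Big|1-\frac1{\theta_j}\Big|.$$

Let $\varepsilon\to0$, and let all $\theta_j$ tend to an endpoint at which the maximum defining $\rho$ is attained. The ratio tends to $\rho^k$. Finally, $(\alpha+\beta)\rho\ge|\alpha-1|+|\beta-1|\ge\beta-\alpha$, which together with $\kappa>\sqrt\kappa$ gives (5.1). □

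In these examples $\eta=\max\{|\alpha-1|,|\beta-1|\}/\alpha$ does not depend on $k$, so the rate in (4.6) cannot be lowered. The first $k$ steps depend continuously on $f$. The failure of (1.2) therefore persists when the two zero entries of $f$ are slightly perturbed, and step $k$ is then no longer the last one.

Suppose now that $A$ is replaced by $A/\chi$ with $\chi>0$. In terms of the original interval, the rate becomes

$$\rho(\chi)=\max\{|1-\chi/\alpha|,\,|1-\chi/\beta|\}.$$

This is less than one exactly when $\chi<2\alpha$. Its least value is $(\kappa-1)/(\kappa+1)$, attained at $\chi=2\alpha\beta/(\alpha+\beta)$. Thus the worst-case rate is below one exactly when the scaled spectrum lies to the right of $1/2$. When $\alpha<\beta$, no choice of $\chi$ based on $\alpha$ and $\beta$ alone guarantees the rate $q$.

Particular problems may behave much better, as the scaled experiments in [9] do. If 1 is not an eigenvalue of $H$, put $W=(A-I)(H-I)^{-1}$ on $\mathcal N$. Then (4.3) and (4.5) give

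$$s_k=Wz_k+\phi_k(1)\,(s_0-Wz_0).$$

The first term decreases at the rate $q$, by (6.1) below. The second is a fixed vector times $\phi_k(1)$. This confirms the observation of [9] that the value $\phi_k(1)$ is decisive.

## 6. Correction and smoothing

The term involving $\phi_k(1)$ can be removed by the least squares correction of Lukšan and Vlček [8], also used in [9, (8.5)]:

$$\hat t_k=[x_k;\,y_k+B^+s_k].$$

We combine it with minimal residual smoothing (see [11]). For $k<\nu$ set

$$\bar t_k=\sum_{j=0}^k\omega_j\hat t_j,\qquad \omega_j=\frac{\|z_j\|^{-2}}{\sum_{i=0}^k\|z_i\|^{-2}}.$$

This is the familiar passage from CG to MINRES, here carried out on $\mathcal N$. For projected MINRES see [4].

**PROPOSITION 6.1.** *Under the assumptions of Theorem 4.2, and for any position of $[\alpha,\beta]$, we have $\hat t_\nu=t$ and*

$$\|b-M\hat t_k\|=\|z_k\|\le2\sqrt\kappa\,q^k\|r_0\|\qquad(k\le\nu), \tag{6.1}$$

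$$\|b-M\bar t_k\|\le2q^k\|r_0\|\qquad(k<\nu). \tag{6.2}$$

*Proof.* The residual of $\hat t_k$ is $[s_k-BB^+s_k;0]=[z_k;0]$, which vanishes for $k=\nu$. Since $z_k=He_k^{(1)}$, we have $\sqrt\alpha\,\|e_k^{(1)}\|_A\le\|z_k\|\le\sqrt\beta\,\|e_k^{(1)}\|_A$. Now (6.1) follows from (4.4).

The residual of $\bar t_k$ is $[\sum_j\omega_jz_j;0]$. The $z_j$ are mutually orthogonal by Lemma 4.1. By the Cauchy–Schwarz inequality, the weights $\omega_j$ therefore minimize the norm of this sum among all real weights that add up to one. By (4.7), $\phi_j$ has degree exactly $j$, so the affine combinations of $\phi_0,\dots,\phi_k$ fill $\mathbb P_k^1$. Hence

$$\|b-M\bar t_k\|=\min_{\phi\in\mathbb P_k^1}\|\phi(H)z_0\|,$$

and (1.3) gives (6.2). □

## 7. Conclusions

For problem (1.1), in exact arithmetic and with $B^Tx_0=g$, the equivalence with BiCG is a substitution, and the error bound of [9] follows from the identities (2.1) and ordinary CG. The residual is described by the single formula (4.5), which can be estimated at the Ritz values without any eigenvectors of the preconditioned matrix.

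The resulting rate $\rho$ is sharp in the worst case, and the condition $1\in[\alpha,\beta]$ does not imply the Chebyshev residual bound stated in [9]. That bound holds for the corrected and smoothed iterates, with $\gamma=1$ and without scaling.
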